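# The Reach of Dampers in Open-Loop Time-Sensitive Networks with Non-ideal Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dampers are meant to stop the burstiness cascade of deterministic networks without per-flow state or clock synchronization. With existing dampers, however, burstiness still grows at every hop. We study how far this can be prevented. Let clocks run freely with rate error at most $\varepsilon\le1/100$, and let links have jitter $\nu$. Allow an extra latency $\delta\ge\nu$ per hop, a burst increase worth $\delta$ time units, and a relative rate increase $\mu\le1/4$. Put $s=\delta/\nu$ and $\sigma=\mu/\varepsilon$. We prove that no open-loop mechanism meets these budgets over more than $\binom{s+\sigma}{s}^{O(1)}$ hops, when $s$ and $\sigma$ exceed an absolute constant. This holds for a single periodic flow and with unlimited state. If also $\varepsilon\delta\le\nu$, a new *multi-scale damper* attains the bound up to a constant factor in the exponent. It uses a few time stamps in each packet and a log of clock offsets on each link, but no per-flow state. With exact time stamps and loss-free beacons, it leaves the burst parameter of every flow unchanged in any topology, and it restores source order after non-FIFO elements.

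## I. Introduction

Time-sensitive networks guarantee bounded delay and freedom from congestion loss. When flows share queues, the main obstacle is the burstiness cascade: jitter makes flows burstier, and burstier flows cause more jitter downstream [4]. Dampers [2], [3] attack the problem by holding each packet for the time by which it is early. They need no per-flow state, and they are the basis of a current IETF proposal for large deterministic networks [5].

Mohammadpour and Le Boudec [1] analyzed the existing dampers under non-ideal clocks, and their results leave two difficulties. First, each hop has a residual jitter, which adds to the burstiness of the flow. Bursts therefore grow linearly along the path, and so do the queuing bounds computed from them. Second, dampers without a FIFO constraint reorder packets, while those with one perform poorly behind non-FIFO elements. It is natural to ask whether a better design can remove these effects, or whether imperfect clocks limit the size of a network whatever its nodes do.

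We answer this for *open-loop* mechanisms, in which no information travels upstream and there is no external time reference. Dampers, per-flow regulators and interleaved regulators are all of this kind when their clocks run freely. We call *reach* the largest number of hops over which the budgets $\delta$ and $\mu$ can be met. Let $m$ and $M$ be the smaller and the larger of $\delta/\nu$ and $\mu/\varepsilon$. Our main result (Theorem 3) is that, for $m\ge51$ and $\varepsilon\delta\le\nu$, the optimal reach $H^*$ satisfies
$$(3M/m)^{\lfloor m/51\rfloor}\le H^*<(5M/m)^{15m+1}.$$
Latency and spare rate thus play symmetric roles, and the scarcer of the two sets the exponent.

The upper bound (Theorem 1) holds for every $\delta\ge\nu$, and it applies to buffers as well as to latency. For fixed $\varepsilon$, $\nu$ and $\mu$, the worst per-hop cost must grow polynomially with the path length. No open-loop mechanism removes the cascade at a constant cost per hop.

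The lower bound comes from the multi-scale damper (Theorem 2). With $K$ time scales it costs $O(K)$ times the residual jitter of one classical hop. In return it reproduces every inter-packet time of the source within a factor $1+\mu$, over up to $(\mu/(12K\varepsilon))^K$ hops, provided the base of this power is at least 2. This removes both difficulties above. In the range of Theorem 3, per-flow state can improve the logarithm of the reach by at most a constant factor.

Section II reviews earlier work and Section III gives the model. Section IV states the limit, Section V presents the damper, and Section VI combines the two. Section VII gives numerical values and Section VIII concludes. The longer proofs are in the appendix.

## II. Related Works

Dampers originate in the delay-jitter regulator of Verma, Zhang and Ferrari [2] and were named by Cruz [3]. The analysis in [1] gives tight delay bounds for the known variants; it does not bound what other designs could achieve.

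Thomas and Le Boudec [6] introduced the clock model and gave two ways of configuring regulators with free-running clocks. The first raises the regulated rate by the clock error at every hop, so its reach is at most of order $\mu/\varepsilon$. The second uses the same parameters at all hops, and its per-hop delay bounds increase along the path. Both keep per-flow state. The idea of moving such state into packets is due to Stoica and Zhang [7]. Our coarse-to-fine corrections resemble multigrid methods [14].

The closest theory is gradient clock synchronization. Fan and Lynch [8] showed that the skew between neighbors must grow with the network diameter. Lenzen, Locher and Wattenhofer [9] showed that it is logarithmic in the diameter when links are bidirectional. From these papers we borrow the method of retiming an execution invisibly on shorter and shorter segments. Their bounds assume a minimum rate of progress, whereas a node that forwards packets may pause. We handle this by comparing actions that occur earlier and earlier along the path. This also yields a polynomial bound for one-way communication, where the two-way bound is logarithmic. Directed grids with static or slowly changing delays are treated in [11]. Lenzen [10] shows that the bounds of [9] can be avoided when errors change slowly. Like [1] and [9], we allow any variation within the stated ranges.

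Miller, Patt-Shamir and Rosenbaum [12] prove a trade-off between buffers and bandwidth on a synchronous path. Theirs is caused by adversarial traffic with many destinations. Ours is caused by timing alone.

## III. System Model

### A. Terminology

A flow emits finitely many packets along nodes $0,1,\dots,H$. Packet $n$ is emitted at true time $E_0(n)$ and is *released* by node $i$ at true time $E_i(n)$.

Hop $i$ consists of the output queuing system of node $i-1$, with delay in $[0,q_i]$, followed by a link with delay in $[\pi_i-\nu/2,\pi_i+\nu/2]$, where $\nu>0$. In the terms of [1], these are a jitter-compensated system and a bounded-delay system. Neither needs to be FIFO. We write $q$ for a common upper bound on the $q_i$. Nodes may send control messages, and may time stamp whatever they put on a link or receive from it.

An *open-loop mechanism* is a deterministic program at each node. The actions of node $i\ge1$ up to a given local time depend only on what it has received from node $i-1$, and seen in its own queue, up to that local time, together with the local times of these observations. Memory, computation and headers are unrestricted. Nodes may know the path and the flow parameters, and may use a warm-up period before the first packet. An *execution* is a choice of clocks and delays within their bounds.

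### B. Assumptions on the Clocks

The clock $h_i$ of node $i$ maps true time to local time and satisfies
$$\frac1\rho\le\frac{h_i(t')-h_i(t)}{t'-t}\le\rho,\qquad \rho=1+\varepsilon,\quad 0<\varepsilon\le\tfrac1{100}.\tag{1}$$
Hence the local and true lengths of an interval differ by at most $\varepsilon$ times either of them. This is the non-synchronized model of [1], [6] with timing jitter zero. Time stamps, arithmetic and releases are exact. The impossibility results hold a fortiori when further errors are allowed.

### C. Reach

A flow has arrival curve $\alpha$ if every closed interval of length $t$ contains at most $\alpha(t)$ of its data. Let $\delta\ge\nu$ and $0<\mu\le1/4$. A mechanism is *$(\delta,\mu)$-damping* if it loses no packet and, for every flow, execution and node $i\ge1$:

- **(L)** $E_i(n)-E_{i-1}(n)\le q_i+\pi_i+\delta$ for every packet $n$;
- **(B)** if $\alpha$ is an arrival curve at the source, then $t\mapsto\alpha((1+\mu)t+\delta)$ is an arrival curve for the releases at node $i$.

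Condition (B) says that burstiness does not build up along the path. The *optimal reach* $H^*$ is the largest $H$ for which an open-loop $(\delta,\mu)$-damping mechanism exists when $q=0$, that is, when all waiting is controlled by the mechanism and counted in $\delta$. Throughout,
$$s=\delta/\nu,\qquad\sigma=\mu/\varepsilon,\qquad m=\min(s,\sigma),\qquad M=\max(s,\sigma).$$

**Example.** The dampers of [1] do not compensate link jitter, and their reach is at most $s$. Take ideal clocks, and give the packet emitted at time $t\in[0,H\nu]$ the delay $\pi_i+\nu/2-t/H$ on every link. All these packets are released together at node $H$, so (B) requires $H\nu\le\delta$.

## IV. A Limit on All Open-Loop Mechanisms

**Theorem 1.** *Let $q=0$ and $0<p\le\delta$. Suppose that an open-loop mechanism carries, over $H$ hops and without loss, every flow that emits one packet each $p$ time units. Suppose also that one of the following is true:*

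1. *in every execution, (L) and (B) hold for these flows;*
2. *in every execution, each node $i\ge1$ stores at most $\delta/p$ packets at any time, and its releases are at least $p/(1+\mu)$ apart.*

*Then*
$$H<(5M/m)^{15m+1}.\tag{2}$$
*This remains true if all links are FIFO and all clocks are perfect during the warm-up.*

The proof is in Appendix A. It marks one release at each node, chosen so that the marks must run backwards in time along the path. It then shortens the gaps between the marks repeatedly, by changes that the nodes concerned cannot detect.

Case 2 describes a plain chain of repeaters whose transmitters are timed by their own clocks and are at most $1+\mu$ times as fast as the flow. It makes no demand on latency or jitter.

**Corollary 1.** *In both cases of Theorem 1, if $s\le\sigma$ then $15s+1>\ln H/\ln(5\sigma)$. If $H\ge(5\sigma)^{15\sigma+1}$ and $\sigma\ge1$, then*
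$$\delta>\frac{\sigma\nu}{5}\,H^{1/(15\sigma+1)}.$$

*Proof.* If $s\le\sigma$, then (2) and $s\ge1$ give $H<(5\sigma)^{15s+1}$. Under the second hypothesis we therefore have $s>\sigma$, and (2) reads $H<(5s/\sigma)^{15\sigma+1}$. ∎

*Remark.* The same argument limits one-way clock synchronization. Let a one-way path with delays in $[0,\nu]$ maintain logical clocks with rates in $[1/(1+\mu),1+\mu]$ and with skew at most $\delta$ between neighbors. Mark the instant at which clock $i$ reads $c-i\delta/\mu$, for a large constant $c$. The gaps between marks are at least $\delta/(2\mu)$ and lie within $O(\delta)$ of $\delta/\mu$. Lemma 1 in Appendix A then gives (2) with other constants.

## V. The Multi-scale Damper

A node has two sources of timing. Timing inherited from upstream is accurate over long intervals, but contains the jitter of all earlier links. Its own clock is free of that jitter, but drifts away from its neighbor's clock. The damper combines the two on $K$ time scales.

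Its parameters are an integer $K\ge1$ and reals $u,v\ge1$ with $A=uv\ge2$. Put
$$V=\nu+2\varepsilon(q+\delta),\qquad S=\frac{\delta-3V}{2},\qquad W_i=q_i+S+2V,\qquad P=\frac{V}{8\varepsilon}.$$
To first order, $V$ is the jitter bound of [1, Theorem 1] for one hop with delay budget $q+\delta$.

### A. Per-link State

For every integer $j$, node $i-1$ puts a time-stamped *beacon* on the link at some local time in $[(j-1)P,jP]$. We assume that beacons are not lost and have been running long enough. Node $i$ logs $o_j$, the local arrival time of beacon $j$ minus its stamp. The log defines a map from the clock of node $i-1$ to that of node $i$:
$$G_i(x)=x+o_{\lfloor x/P\rfloor}+W_i.$$
One log serves all the flows on the link.

### B. Release Rule

For $0\le k<K$, let $\lambda_k=A^{k+1-K}$ and $T_k=uV/(\varepsilon\lambda_k)$. Level 0 is the coarsest, and each period is $A$ times the next. Let $I_k$ be linear interpolation on the grid $T_k\mathbb Z$ with a lag of two periods:
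$$(I_kf)\big((j+w)T_k\big)=(1-w)f\big((j-2)T_k\big)+wf\big((j-1)T_k\big),\qquad j\in\mathbb Z,\ 0\le w<1.$$

For each reading $\theta$ of the source clock and each $0\le k\le K$, we define a local time $x_i^k(\theta)$ at node $i$. At the source, $x_0^k(\theta)=\theta$. For $i\ge1$,
$$x_i^k=G_i(x_{i-1}^k)+c_i^k,\tag{3}$$
where the corrections are $c_i^0=0$ and
$$\begin{aligned}
y_i^k&=I_kx_i^k+2T_k,\qquad g_i^k=G_i(x_{i-1}^{k+1})+I_kc_i^k,\\
c_i^{k+1}&=I_kc_i^k+\lambda_k\,(y_i^k-g_i^k).
\end{aligned}\tag{4}$$
Thus $x_i^{k+1}=(1-\lambda_k)g_i^k+\lambda_ky_i^k$ is a mixture of an inherited time $g_i^k$ and a locally interpolated time $y_i^k$.

A packet emitted when the source clock reads $\theta$ is released by node $i$ at local time $x_i^K(\theta)$. Since $\lambda_{K-1}=1$, this equals $y_i^{K-1}(\theta)$.

### C. Header Computation

The release time depends on $x_i^{K-1}$ at two grid points, which we call the packet's *anchors* of level $K-1$. Its anchors of level $k$ are the grid points that $I_k$ uses at the anchors of level $k+1$.

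Each level has at most three anchors, and they are consecutive. Indeed, three consecutive points of level $k+1$ span $2T_{k+1}\le T_k$. They therefore lie in at most two adjacent cells of level $k$, on which $I_k$ uses three consecutive points.

The header holds $\theta$ and the values $x_{i-1}^k$ at the anchors, at most $3K+1$ numbers. Node $i$ replaces these values by $x_i^k$, applying (3) and (4) from the coarsest level to the finest. This takes $O(K)$ operations and uses nothing from other data packets.

### D. Delay and Burstiness

**Theorem 2.** *Assume that*
$$\delta\ge17KuV,\qquad\mu\ge12Kv\varepsilon,\qquad H\le A^K.\tag{5}$$
*Then the following hold at every node $i\ge1$ in every execution, whether or not queues and links are FIFO.*

1. *Each packet and the beacons it needs arrive by its release time, and (L) holds.*
2. *For any two packets with $d=E_0(n')-E_0(n)\ge0$,*
$$\frac{d}{1+\mu}\le E_i(n')-E_i(n)\le(1+\mu)\,d.$$
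*Hence packets with distinct emission times are released in source order, and an arrival curve $\alpha(t)$ at the source becomes $\alpha((1+\mu)t)$.*
3. *The jitter from the source to node $i$ is at most $(2i+28A^K/v)V$.*
4. *Each link log needs $O(A^K/v)$ entries.*

The proof is in Appendix B. It shows that each level divides the time scale by $uv$, while adding only $7uV$ to the corrections and $9v\varepsilon$ to the rate error.

*Remark.* If $2^K\le H$, one can lower $u$ and $v$ until $A^K=H$. The log then has $O(H)$ entries, whatever the number of flows. The end-to-end jitter is $O(HV)$, the same order as with classical dampers.

Theorem 2 takes the queuing bounds as given. In a network they depend on the arrival curves, possibly through cyclic dependencies. The next result closes this loop.

**Corollary 2.** *Consider any network whose paths have at most $H$ hops. Flow $f$ has arrival curve $b_f+r_ft$ at its source. Each output port $e$ serves its flows in FIFO order, with a rate-latency service curve of latency $\Theta_e$ and rate $R_e\ge(1+\mu)\sum_{f\ni e}r_f$, after beacons are accounted for. Put*
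$$q_e=\Theta_e+\frac1{R_e}\sum_{f\ni e}b_f,\qquad q=\max_eq_e.$$
*Let $K\le\sigma/24$ be a positive integer with $H\le(\sigma/(12K))^K$. Use multi-scale dampers with $u=1$, $v=\sigma/(12K)$ and*
$$\delta=27K(\nu+2\varepsilon q).$$
*Then $q_e$ bounds the queuing delay at every port, and Theorem 2 holds for every flow.*

The proof is in Appendix C. The bound $q_e$ is the one that would hold if all flows came to port $e$ directly from their sources.

*Remark.* For $H\ge2$, the value $K=\lceil2\ln H/\ln\sigma\rceil$ qualifies whenever it is at most $\sqrt\sigma/12$. The overhead per hop is then logarithmic in $H$ to base $\sigma$, as in the first bound of Corollary 1.

## VI. The Optimal Reach

**Theorem 3.** *If $m\ge51$ and $\varepsilon\delta\le\nu$, then*
$$(3M/m)^{\lfloor m/51\rfloor}\le H^*<(5M/m)^{15m+1},$$
*and the lower bound is attained without per-flow state. In particular, for integers $s$ and $\sigma$ in this range,*
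$$\ln H^*=\Theta\!\left(\ln\binom{s+\sigma}{s}\right)$$
*with absolute constants.*

*Proof.* The upper bound is Theorem 1. For the lower bound, $q=0$ and $\varepsilon\delta\le\nu$ give $V\le3\nu$. Choose $K=\lfloor m/51\rfloor$, $u=s/m$ and $v=4\sigma/m$. The first two conditions of (5) hold, and $A=4M/m$. By Theorem 2, the multi-scale damper is $(\delta,\mu)$-damping over $\lfloor A^K\rfloor\ge(3M/m)^K$ hops. Finally, $(1+M/m)^m\le\binom{m+M}{m}\le\big(e(1+M/m)\big)^m$. ∎

*Remark.* The condition $\varepsilon\delta\le\nu$ says that a clock drifts by at most one link jitter during the time $\delta$. For $\varepsilon=10^{-4}$ and $\nu=1\,\mu$s, it allows $\delta$ up to 10 ms per hop. Outside this range Theorem 1 still holds, but we do not prove that it is tight.

## VII. Numerical Evaluation

We take $\varepsilon=10^{-4}$ and $q=250\,\mu$s, as in the first example of [1], together with $\nu=1\,\mu$s and $\mu=0.1$. The table evaluates (5) with $u=1$ and $v=\sigma/(12K)$. Its last column is the bound $s$ of Section III-C.

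| $K$ | Header values | $\delta$ | Hops guaranteed by Theorem 2 | Classical dampers, at most |
|---|---|---|---|---|
| 1 | 4 | 18 µs | 83 | 18 |
| 2 | 7 | 36 µs | 1,736 | 36 |
| 3 | 10 | 55 µs | 21,433 | 55 |
| 5 | 16 | 91 µs | over $10^6$ | 91 |

Raising a regulator's rate by the factor $\rho$ at each hop exhausts the same spare rate in fewer than 1,000 hops. With these values, a single level already removes burst growth and reordering on paths of up to 83 hops. Further levels matter when paths are very long, spare rate is scarce or clocks are poor.

## VIII. Conclusion

Drifting clocks and link jitter limit the length of an open-loop deterministic network with fixed per-hop budgets. In the range of Theorem 3, the limit is a binomial coefficient in the normalized latency and spare rate, up to a constant factor in the exponent. A damper with no per-flow state attains it while preserving bursts and packet order. We have not optimized the constants. The exact exponent, the range $\varepsilon\delta>\nu$ and the reach of mechanisms with feedback remain open.

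## References

[1] E. Mohammadpour and J.-Y. Le Boudec, "Analysis of dampers in time-sensitive networks with non-ideal clocks," arXiv:2109.02757, 2021.

[2] D. Verma, H. Zhang and D. Ferrari, "Delay jitter control for real-time communication in a packet switching network," *Proc. TriComm*, 1991.

[3] R. L. Cruz, "SCED+: Efficient management of quality of service guarantees," *Proc. IEEE INFOCOM*, 1998.

[4] A. Charny and J.-Y. Le Boudec, "Delay bounds in a network with aggregate scheduling," *Proc. QofIS*, 2000.

[5] T. Eckert, A. Clemm, S. Bryant and S. Hommes, "Deterministic Networking (DetNet) data plane: guaranteed Latency Based Forwarding (gLBF)," Internet-Draft draft-ietf-detnet-glbf-01, 2026.

[6] L. Thomas and J.-Y. Le Boudec, "On time synchronization issues in time-sensitive networks with regulators and nonideal clocks," arXiv:2002.04269, 2020.

[7] I. Stoica and H. Zhang, "Providing guaranteed services without per flow management," *Proc. ACM SIGCOMM*, 1999.

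[8] R. Fan and N. Lynch, "Gradient clock synchronization," *Proc. ACM PODC*, 2004.

[9] C. Lenzen, T. Locher and R. Wattenhofer, "Tight bounds for clock synchronization," *J. ACM*, vol. 57, no. 2, 2010.

[10] C. Lenzen, "Gradient clock synchronization with practically constant local skew," arXiv:2511.01420, 2025.

[11] C. Lenzen and S. Srinivas, "Clock distribution with Gradient TRIX," arXiv:2301.05073, 2023.

[12] A. Miller, B. Patt-Shamir and W. Rosenbaum, "With great speed come small buffers: Space-bandwidth tradeoffs for routing," arXiv:1902.08069, 2019.

[13] J.-Y. Le Boudec and P. Thiran, *Network Calculus*, Springer, 2001.

[14] A. Brandt, "Multi-level adaptive solutions to boundary-value problems," *Math. Comp.*, vol. 31, 1977.

## Appendix: Proofs

### A. Proof of Theorem 1

Subtract $\pi_1+\dots+\pi_i$ from all true times at node $i$. Link delays then lie in $[-\nu/2,\nu/2]$. Negative values cause no difficulty, because information travels in one direction only.

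We use only executions in which everything sent on link $i$ at time $t$ arrives at time $\ell_i(t)$, where $\ell_i$ is an increasing bijection of $\mathbb R$ and $|\ell_i(t)-t|\le\nu/2$. Such links are FIFO. In the *nominal* execution, all clocks have rate 1 and every $\ell_i$ is the identity.

In this proof, $E_i(n)$ denotes the time of the $n$th release at node $i$, whichever packet it concerns. Since $p\le\delta$, there is an integer $j$ such that
$$\tau:=\frac{jp}{1+\mu}-2\delta\ \in\ \Big[\frac\delta\mu,\ \frac\delta\mu+\delta\Big].$$
We claim that in every execution, for $n>j$,
$$E_i(n-j)\le E_{i-1}(n)-\tau.\tag{6}$$

In case 1, (L) holds for each packet and hence for the sorted release times, so $E_i(n)\le E_{i-1}(n)+\delta$. Condition (B) with $\alpha(t)=1+t/p$ gives $E_i(n)-E_i(n-j)\ge(jp-\delta)/(1+\mu)$. Together these imply (6).

In case 2, let $L=\lfloor\delta/p\rfloor$, so that $L\le j$. When $n$ packets have arrived at node $i$, at least $n-L$ have been released. Therefore
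$$E_i(n-j)\le E_i(n-L)-\frac{(j-L)p}{1+\mu}\le E_{i-1}(n)+\frac\nu2+\delta-\frac{jp}{1+\mu},$$
which implies (6) because $\nu\le\delta$.

Now put
$$\gamma=\tfrac12\max(\nu,\varepsilon\tau),\qquad R=\left\lceil\frac{\max(\nu,\varepsilon\tau)}{\min(\nu,\varepsilon\tau)}\right\rceil.\tag{7}$$
Let $K$ be the largest integer with $H':=(2R)^K\le H$. Let the flow have $N=H'j+1$ packets, and mark the $(N-ij)$th release at node $i$, for $0\le i\le H'$. Its time is $X_i=E_i(N-ij)$.

By (6), $X_{i-1}-X_i\ge\tau$ in every execution. In the nominal execution $X_{H'}=E_{H'}(1)\ge E_0(1)$, so $(X_0-X_{H'})/H'\le jp$. Lemma 1 below gives
$$\frac{K\gamma}{2}\le jp-\tau=\mu\tau+2(1+\mu)\delta\le3(1+\mu)\delta\le\frac{15}{4}\delta.$$
Since $2\gamma\ge\max(\delta/s,\delta/\sigma)=\delta/m$, we obtain $K\le15m$. Moreover $\varepsilon\tau/\nu$ lies between $s/\sigma$ and $\frac54s/\sigma$, so $2R\le\frac52M/m+2\le5M/m$. Hence $H<(2R)^{K+1}\le(5M/m)^{15m+1}$.

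Lemma 1 changes clocks and links only after the nominal time $X_{H'}$, which is not before the first emission. The warm-up is therefore unaffected. ∎

**Lemma 1.** *Let $\tau>0$, let $\gamma$ and $R$ be given by (7), and let $H'=(2R)^K$. Let each node $i\le H'$ mark one of its actions by a rule that depends only on its observations so far, and let $X_i$ be the time of this action. If $X_{i-1}-X_i\ge\tau$ for all $i$ in every execution, then in the nominal execution*
$$(X_0-X_{H'})/H'\ge\tau+K\gamma/2.$$

*Proof.* The *mean gap* of a segment $(a,b]$ of the path is $(X_a-X_b)/(b-a)$. It is always at least $\tau$. Call the segment *quiet* if, from time $X_b+\tau/4$ onwards, $h_i$ has rate 1 and $\ell_i(t)=t$ for all $i\in(a,b]$. Since $X_i$ decreases with $i$, every subsegment of a quiet segment is quiet.

We prove the following step. *Given an execution with a quiet segment $(a,b]$ of length $2Rn$ and mean gap $f$, there is an execution with a quiet segment of length $n$ and mean gap at most $f-\gamma/2$.* The whole path is quiet in the nominal execution, so $K$ applications prove the lemma.

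**Retiming.** Suppose that on a segment $(c,d]$ the clocks have rate 1 and the links are the identity from time $t_0$ onwards. Let $\varphi_c,\dots,\varphi_d$ be increasing bijections equal to the identity up to $t_0$, with $\varphi_c$ the identity everywhere. For $i\in(c,d]$, replace
$$h_i\ \text{ by }\ h_i\circ\varphi_i^{-1},\qquad \ell_i\ \text{ by }\ \varphi_i\circ\ell_i\circ\varphi_{i-1}^{-1}.$$
Nodes up to $c$ are unaffected. By induction on $i$, each node in $(c,d]$ receives the same messages at the same local times, so each of its actions moves from $t$ to $\varphi_i(t)$. The new clocks and links agree with the old ones up to $t_0$. They are admissible if the slopes of every $\varphi_i$ lie in $[1/\rho,\rho]$ and $|\varphi_i-\varphi_{i-1}|\le\nu/2$.

For $t_0<t_1$, let $\psi$ denote the function that is 0 up to $t_0$, is 1 from $t_1$ onwards, and is linear in between.

**Choice of a block.** Divide $(a,b]$ into $2R$ blocks of length $n$. If one has mean gap at most $f-\gamma/2$, we are done. Otherwise both halves of $(a,b]$ have mean gap above $f-\gamma/2$. Their average is $f$, so both have mean gap below $f+\gamma/2$. Each half therefore contains a block $(a',b']$ with mean gap below $f+\gamma/2$. It remains to reduce $X_{a'}-X_{b'}$ by $n\gamma$ and to leave that block quiet.

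**Case $\nu\ge\varepsilon\tau$: delay the mark at $b'$.** Here $\gamma=\nu/2$ and $R\tau\ge\nu/\varepsilon$. Take the block in the upstream half, so that $b-b'\ge Rn$. Put $t_0=X_b+\tau/4$ and $t_1=X_{b'}$. Then
$$t_1-t_0\ge Rn\tau/2\ge n\gamma/\varepsilon.$$
Retime $(a',b']$ with $\varphi_i(t)=t+(i-a')\gamma\psi(t)$. The slopes lie in $[1,\rho]$, and consecutive maps differ by at most $\nu/2$. The mark at $a'$ stays in place, and the mark at $b'$ moves to $t_1+n\gamma$.

After $\varphi_i(t_1)$, clock $i$ has rate 1 again, but the links of the block still have delay $\gamma$. Let $t_2=t_1+n\gamma+\tau/4$. For $i\in(a',b']$, redefine $\ell_i$ after $\varphi_{i-1}(t_1)$: its graph goes linearly from $(\varphi_{i-1}(t_1),\varphi_i(t_1))$ to $(t_2,t_2)$ and is the identity afterwards. This is an increasing bijection, and the redefined delays lie in $[0,\nu/2]$. By induction on $i$, it changes nothing that node $i$ observes up to $\varphi_i(t_1)$. The mark at $b'$ thus remains at $t_1+n\gamma$, and the block is quiet.

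**Case $\nu<\varepsilon\tau$: advance the mark at $a'$.** Here $\gamma=\varepsilon\tau/2$ and $\gamma/R\le\nu/2$. Take the block in the downstream half, so that $a'-a\ge Rn$. Put $t_0=X_{b'}+\tau/4$ and $t_1=X_{a'}$. Then $t_1-t_0\ge3n\tau/4$. Retime $(a,a']$ with
$$\varphi_i(t)=t-\frac{i-a}{a'-a}\,n\gamma\,\psi(t).$$
The slopes lie in $[1-2\varepsilon/3,1]\subset[1/\rho,1]$, and consecutive maps differ by at most $\gamma/R\le\nu/2$. The mark at $a'$ moves to $t_1-n\gamma$.

The actions of node $a'$ up to $t_0$ are unchanged. Since $\ell_i(t_0)=t_0$ on the block, the same holds for each node of the block in turn. The mark at $b'$ precedes $t_0$, so it stays in place. The clocks and links of the block were not modified, so the block is still quiet. ∎

### B. Proof of Theorem 2

Let $X_i^k=h_i^{-1}(x_i^k)$ and $D_i=\pi_i+W_i$. We write $z\pm e$ for a quantity within $e$ of $z$. Put $\beta_k=(9k+3)v\varepsilon$. By (5),
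$$7KuV\le S,\qquad\beta_k\le9Kv\varepsilon\le\tfrac34\mu\le\tfrac14\quad(k<K).$$
We show by induction on $k$ that, for all $\theta$,
$$|c_i^k(\theta)|\le7kuV\qquad(1\le i\le H,\ k\le K),\tag{8}$$
$$X_i^k(\theta+T_k)-X_i^k(\theta)=T_k\pm\beta_kT_k\qquad(0\le i\le H,\ k<K).\tag{9}$$
By (3) and Lemma 2 below, (8) implies
$$X_i^k=X_{i-1}^k+D_i+c_i^k\pm V.\tag{10}$$

**Level 0.** Here (8) is trivial, and (10) gives $X_i^0=h_0^{-1}(\theta)+D_1+\dots+D_i\pm iV$. Since $T_0=A^KV/(v\varepsilon)$, the relative error in (9) is at most $\varepsilon+2HV/T_0\le3v\varepsilon$.

Now assume (8) and (9) at a level $k<K$. Write $T=T_k$ and $\lambda=\lambda_k$, so that $\lambda\varepsilon T=uV$. Define
$$Y_i=h_i^{-1}(y_i^k),\qquad Z_i=I_kX_i^k+2T,\qquad F_i=Y_i-Z_i,\qquad\xi_i=X_i^{k+1}-Z_i,$$
and, for $i\ge1$, $\Gamma_i=h_i^{-1}(g_i^k)$. The function $Z_i$ is what node $i$ would obtain by interpolating with a perfect clock. At the source, $y_0^k=I_kx_0^k+2T$ equals $\theta$, so $\xi_0=F_0$.

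**Step 1: error of local interpolation.** By (9), $Z_i$ is continuous and piecewise linear, with slopes in $[1-\beta_k,1+\beta_k]$. On each cell, the slope of the continuous function $y_i^k$ is within a factor $\rho$ of that of $Z_i$. The difference quotients of $Y_i$ on the cell are then within a factor $\rho^2$ of the slope of $Z_i$. As $\frac54(\rho^2-1)\le3\varepsilon$,
$$F_i\ \text{ is }3\varepsilon\text{-Lipschitz.}\tag{11}$$

Let $\theta=(j+w)T$, and let $\Delta=x_i^k((j-1)T)-x_i^k((j-2)T)$, which lies in $(0,2T]$. Put $d=2T-(1-w)\Delta\ge0$ and $Q=X_i^k((j-1)T)$. By (1), $Y_i-Q=d\pm\varepsilon d$ and $Z_i-Q=d\pm\varepsilon(1-w)\Delta$. Hence
$$|F_i|\le2\varepsilon T.\tag{12}$$

**Step 2: errors contract along the path.** Lemma 2 gives $\Gamma_i=X_{i-1}^{k+1}+D_i+I_kc_i^k\pm V$. Applying $I_k$ to (10) gives $Z_i=Z_{i-1}+D_i+I_kc_i^k\pm V$. The coarse correction cancels in the difference:
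$$\Gamma_i-Z_i=\xi_{i-1}+e_i,\qquad|e_i|\le2V.$$
Since $x_i^{k+1}=g_i^k+\lambda(y_i^k-g_i^k)$, (1) gives $X_i^{k+1}=\Gamma_i+\lambda'(Y_i-\Gamma_i)$. Here $\lambda'$ depends on $i$ and $\theta$, and satisfies $\lambda'\le1$ and $\rho^{-2}\le\lambda'/\lambda\le\rho^2$. Thus
$$\xi_i=(1-\lambda')(\xi_{i-1}+e_i)+\lambda'F_i.\tag{13}$$
We claim that
$$|\xi_i|\le2\varepsilon T+2V(\rho^2/\lambda-1).\tag{14}$$
This holds for $i=0$ by (12). If it holds for $i-1$, then $|\xi_{i-1}+e_i|\le2\varepsilon T+2V\rho^2/\lambda$. By (12) and (13), $|\xi_i|\le2\varepsilon T+(1-\lambda/\rho^2)\,2V\rho^2/\lambda$, which is (14).

**Step 3: size of the correction.** Since $Y_i-\Gamma_i=F_i-\xi_{i-1}-e_i$,
$$\lambda|Y_i-\Gamma_i|\le4\lambda\varepsilon T+2\rho^2V\le6.1\,uV.\tag{15}$$
Hence $\lambda|y_i^k-g_i^k|\le7uV$, and (4) gives (8) at level $k+1$.

**Step 4: rate error.** Rewrite (13) with the constant gain $\lambda$:
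$$\xi_i=(1-\lambda)\xi_{i-1}+\lambda F_i+e_i',\qquad e_i'=(1-\lambda)e_i+(\lambda'-\lambda)(Y_i-\Gamma_i).$$
By (15) and (5), the last term is at most $13\varepsilon uV\le\varepsilon\delta\le V$ in absolute value. So $|e_i'|\le3V$, and unrolling the recursion gives
$$\xi_i=(1-\lambda)^iF_0+\sum_{l=1}^i\lambda(1-\lambda)^{i-l}F_l\ \pm\ \frac{3V}{\lambda}.$$
The weights of the $F_l$ are nonnegative, sum to 1 and do not depend on $\theta$. By (11), their combination is $3\varepsilon$-Lipschitz. If $k+1<K$, the relative error of $X_i^{k+1}=Z_i+\xi_i$ over an interval of length $T_{k+1}=T/A$ is therefore at most
$$\beta_k+3\varepsilon+\frac{6VA}{\lambda T}=\beta_k+3\varepsilon+6v\varepsilon\le\beta_{k+1}.$$
This is (9) at level $k+1$, and the induction is complete.

**Item 2.** At the last level, $X_i^K=Y_i=Z_i+F_i$. Its difference quotients in $\theta$ lie within $\beta_{K-1}+3\varepsilon\le(9K-3)v\varepsilon$ of 1. Passing from $\theta$ to true emission time multiplies them by a factor in $[1/\rho,\rho]$, which adds at most $2\varepsilon$ to the error. They thus lie in $[1-\frac34\mu,1+\frac34\mu]\subset[1/(1+\mu),1+\mu]$.

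**Item 1.** By (8) and (10) at level $K$,
$$\pi_i+q_i+V\le E_i(n)-E_{i-1}(n)\le\pi_i+q_i+2S+3V=\pi_i+q_i+\delta.\tag{16}$$
The upper bound is (L). The lower bound shows that the packet arrives in time.

For the beacons, let $\theta'$ be a grid point that $I_k$ uses at $\theta$. By (9), $Z_i(\theta)-X_i^k(\theta')=2T_k\pm\frac54T_k$. By (14), $|\xi_i|\le5\varepsilon T_k$. Hence
$$0\le X_i^{k+1}(\theta)-X_i^k(\theta')\le4T_k.$$
Summing over levels shows that the true times of all anchors at node $i-1$ lie in $[E_{i-1}(n)-8T_0,\ E_{i-1}(n)]$. The beacon used by $G_i(x)$ is sent at a local time in $[x-2P,x]$. Every beacon needed is therefore on the link by $E_{i-1}(n)$, and arrives before $E_i(n)$.

**Item 4.** The packet and its beacons have all arrived by $E_{i-1}(n)+q+\pi_i+\nu/2$, and the header can be updated then. By the previous paragraph, a log entry is needed for at most $8T_0+2\rho P+q+\nu$ after its arrival. Since $T_0/P=8A^K/v$ and $q+\nu\le4P$, the log needs $O(A^K/v)$ entries. For the same reason, a finite warm-up suffices.

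**Item 3.** Let $\Phi^k=X_i^k-X_0^k-(D_1+\dots+D_i)$. Then $|\Phi^0|\le iV$ and $\Phi^{k+1}=I_k\Phi^k+\xi_i-\xi_0$. By (12) and (14), $|\xi_i-\xi_0|\le7uV/\lambda_k$. Since $\sum_k1/\lambda_k\le2A^{K-1}$, we get $|\Phi^K|\le iV+14A^KV/v$. The jitter is at most twice this. ∎

**Lemma 2.** *For every $x$ and every $c$ with $|c|\le S$,*
$$h_i^{-1}\big(G_i(x)+c\big)=h_{i-1}^{-1}(x)+D_i+c\pm V.$$

*Proof.* Let beacon $\lfloor x/P\rfloor$ leave at local time $x-z$, where $0\le z\le2P$. Let $t$ and $t'$ be its true departure and arrival times. Then $t'=t+\pi_i\pm\nu/2$ and $G_i(x)=h_i(t')+z+W_i$. By (1),
$$h_{i-1}^{-1}(x)=t+z\pm2\varepsilon P,\qquad h_i^{-1}(G_i(x)+c)=t'+z+W_i+c\pm\varepsilon(2P+W_i+S).$$
Since $W_i+S\le q+\delta$, the total error is at most $4\varepsilon P+\nu/2+\varepsilon(q+\delta)=V$. ∎

### C. Proof of Corollary 2

We have $A=v\ge2$ and $\mu=12Kv\varepsilon$. Also $34K\varepsilon\le34\mu/24<0.36$, so
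$$17KV=17K(\nu+2\varepsilon q)+34K\varepsilon\delta\le\big(\tfrac{17}{27}+0.36\big)\delta\le\delta.$$
Thus (5) holds.

The times $X_i^K(\theta)$ are determined by the clocks and beacons. The proofs of item 2 and of (16) do not use the actual queuing delays, so both hold for these *prescribed* times in any case. Let a packet that arrives after its prescribed time be released as soon as possible.

Suppose that some packet stays at a port $e$ for longer than $q_e$. Among all such violations, take one whose deadline $t^*$, the entry time plus $q_e$, is earliest.

Every release prescribed at or before $t^*$ takes place on time. This follows by induction along the path: by (16), the packet's deadline at the previous port is strictly before $t^*$, so that deadline is met and the packet arrives in time. No release occurs before its prescribed time.

By item 2, the input of port $e$ up to $t^*$ therefore has arrival curve $\sum_{f\ni e}\big(b_f+(1+\mu)r_ft\big)$. A FIFO system with a rate-latency service curve $(R,\Theta)$, fed with burst $b$ and rate at most $R$, has delay at most $\Theta+b/R$ [13]. Its service guarantee at $t^*$ involves only arrivals up to $t^*$. The packet thus leaves by $t^*$, a contradiction. All the bounds $q_e$ hold, and Theorem 2 applies. ∎
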